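# How Much Ex-Ante Fairness Survives Re-Planning? A Cube-Root Law for Time-Consistent Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how much ex-ante fairness a time-consistent policy can guarantee. We consider finite $T$-stage decision trees with $n\ge2$ individuals and benefits in $[0,1]$. A policy may randomize and is otherwise arbitrary, except that each decision depends only on the problem that remains. Suppose that some strategy would give an individual an expected benefit of at least $m$. A decision maker with commitment can guarantee every such individual $m/n$. We prove that, for fixed $n$ and $0<m<1$, the best guarantee of a time-consistent policy is $\exp(-\Theta(T^{1/3}))$. This order is attained by a recursive ex-ante policy with lotteries, tuned to $T$ and $m$, whose equitable aggregation function changes from stage to stage. If one continuous, increasing function has to be used in all stages, the best guarantee is $\exp(-\Theta(T^{1/2}))$. Moreover, for bounded costs and unbounded horizons, no time-consistent policy has a better worst case than the utilitarian one under any continuous equitable aggregation function that strictly increases along equal cost vectors.

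**Keywords:** Decision processes, equity, ex-ante fairness, time consistency, randomization

## 1 Introduction

If an indivisible good can go to only one of two people, tossing a coin seems fairer than simply choosing one of them [Diamond, 1967]. The *ex-ante* approach to inequity-averse optimization captures this by evaluating the vector of expected outcomes. In a dynamic setting it meets a well-known difficulty. A plan may compensate an individual on one branch of the decision tree for a loss on another, and a decision maker who re-plans later has no reason to honor this arrangement [Machina, 1989].

[Gutjahr, 2021] brought this conflict into multistage stochastic optimization. He showed that the Global Ex-Ante (GEA) policy is time-inconsistent for Rawlsian and Gini-based objectives, and he proposed a time-consistent replacement, the Recursive Ex-Ante (REA) policy. That work does not say how much ex-ante fairness the replacement delivers, or whether another time-consistent policy could deliver more.

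We address these questions for a very modest fairness requirement: an individual who *could* obtain an expected benefit of at least $m$ should receive at least some positive amount. With commitment, one draws an individual at random and follows her favorite strategy, which guarantees $m/n$. Drawing a new individual in every stage is time-consistent, but the same argument then yields only $m\,n^{-T}$.

For benefits in $[0,1]$, fixed $n\ge2$ and fixed $0<m<1$, we show that the best possible guarantee is
$$\exp\bigl(-\Theta(T^{1/3})\bigr).$$
The negative half covers every rule, randomized or not, that looks only at the remaining problem. It assumes no Pareto principle, symmetry, continuity or underlying preference relation. Thus fairness by randomization cannot be sustained over long horizons. The positive half shows that the decay can be made much slower than exponential, and that the REA scheme with lotteries suffices for this. Its aggregation function must, however, depend on the stage: with a single continuous, increasing function, the best exponent is $1/2$.

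The paper is organized as follows. Section 2 reviews related work, and Section 3 gives the model and the main theorem. Section 4 bounds what any policy can achieve. Section 5 constructs a policy of matching order. Section 6 treats stage-independent aggregation functions and completes the proof of the theorem. Section 7 derives consequences for the GEA objective, and Section 8 concludes.

## 2 Related Literature

The closest work is [Gutjahr, 2021], from which we take reduced instances, time consistency and the REA scheme. The scheme applies the consistent planning of [Strotz, 1955].

Axiomatic results explain why consistency requirements lead to linear criteria; see [Harsanyi, 1955, Myerson, 1981, Hammond, 1988]. For rules that may choose lotteries, [Kalai and Megiddo, 1980] show that path independence conflicts with continuity. These results concern the exact satisfaction of axioms. They do not exclude a rule that violates the axioms and is nevertheless approximately fair. Another response is to let decisions depend on branches that were not reached [Machina, 1989, Trautmann and Wakker, 2010]. Our results measure what is lost without such a dependence.

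In multi-objective Markov decision processes, optimal fair policies depend on the initial state [Siddique et al., 2020], and fairness over time may require memory [Alamdari et al., 2024]. [Dütting et al., 2026] bound the ex-ante fairness lost by a committed planner who does not know future realizations. Like them, we use support functions to pass from weighted sums to vectors of expected benefits. Our policy also uses the familiar first-order condition for maximizing a geometric mean, known as proportional fairness [Kelly, 1997]. The one-stage guarantee of a $1/n$ share is standard, see [Bogomolnaia et al., 2005]. We know of no earlier result on how the best time-consistent guarantee of this kind depends on the horizon.

## 3 Problem Formulation

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of individuals. Costs $f_i$ lie in $[0,1]$, and we mostly work with the *benefits* $1-f_i$. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, $e_i$ is the $i$th unit vector, and logarithms are natural.

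**Definition 1.** A *$0$-prospect*, or *leaf*, is a benefit vector in $[0,1]^n$. For $t\ge1$, a *$t$-stage instance* is a finite nonempty list of $(t-1)$-prospects, one for each action, and a *$t$-prospect* is a finite lottery over $t$-stage instances.

A *strategy* selects an action at each decision node of the resulting tree. A vector $y$ is *attainable* if some strategy has expected benefits at least $y$. We write $M_i(P)$ for the largest expected benefit of individual $i$ over all strategies for $P$. A sure benefit vector can be placed at any level of a tree by adding dummy stages.

**Definition 2.** A *time-consistent policy* (short: *policy*) $\pi$ assigns to each instance a probability distribution over its first-stage actions. The *value* $u(P)\in[0,1]^n$ of an instance or prospect $P$ is the vector of expected benefits obtained by applying $\pi$, at every decision node, to the instance rooted there.

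The plan that $\pi$ generates for an instance continues with its plan for the reduced instance. Hence $\pi$ is time-consistent in the sense of [Gutjahr, 2021], with lotteries admitted. Conversely, any planning method that is applied anew to the reduced instance in each stage, with a fixed rule for choosing among its proposals, is executed as such a policy. This includes repeated re-optimization of the GEA objective.

Costs already incurred are part of the leaves, so a policy can take them into account. It may also be designed for a given horizon $T$. It cannot refer to discarded branches or to earlier promises and coin tosses.

**Definition 3.** Let $J_1,J_2,\dots$ be continuous real functions on $[0,1]^n$. An *REA policy* for these functions is obtained by backward induction. In a $t$-stage instance $(Q_1,\dots,Q_r)$, it chooses probabilities $p$ that maximize $J_t\bigl(\sum_k p_k u(Q_k)\bigr)$, with any tie-break rule.

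The original REA policy has $J_t(u)=-\mathcal I(\mathbf 1-u)$ for all $t$ and uses no lotteries. Here $\mathcal I$ is an *equitable aggregation function* of costs: it is symmetric and nondecreasing, and it does not decrease when cost is shifted from a better-off to a worse-off individual. We call $J$ *increasing* if $J(u')>J(u)$ whenever $u'_i>u_i$ for all $i$.

**Definition 4.** For $0<m<1$, the *guarantee* of $\pi$ is
$$\Gamma(\pi,T,m)=\inf\{u_i(P)\mid P\text{ has }T\text{ stages},\ i\in N,\ M_i(P)\ge m\}.$$
Let $\Gamma^*(T,m)$ be its supremum over all policies. Let $\Gamma^{\rm fix}(T,m)$ be its supremum over REA policies that use the same continuous, increasing function in every stage. This function may depend on $T$ and $m$.

**Example 1.** Let $n=2$. A deterministic policy has guarantee $0$, as the choice between $(1,0)$ and $(0,1)$ shows. So does the Rawlsian REA policy with $J=\min$, which chooses $(\xi,\xi)$ over $(1,0)$ for every $\xi>0$.

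Now take the Nash function $J=\sqrt{u_1u_2}$. If a prospect of positive value $(p,q)$ is offered together with the sure vector $(0,3q)$, the policy chooses the prospect with probability $3/4$. The new value is $(3p/4,\,3q/2)$. Starting from $(1,q)$ with a small $q>0$ and repeating this $T$ times gives $M_1=1$ and $u_1=(3/4)^T$. $\bowtie$

**Theorem.** Let $n\ge2$ and $0<m<1$, and put $\omega=12n^2\log(4n/m)$.

(a) For every $T\ge1$,
$$\frac{m}{4n}\exp\Bigl(-3^n\max\{\omega,(\omega^2T)^{1/3}\}\Bigr)\ \le\ \Gamma^*(T,m)\ \le\ 5n\exp\Bigl(-\bigl(T\log^2(1/m)/144\bigr)^{1/3}\Bigr).$$
The lower bound is achieved by an REA policy with symmetric, concave, increasing functions $J_t$.

(b) For fixed $n$ and $m$, we have $\Gamma^{\rm fix}(T,m)=\exp(-\Theta(T^{1/2}))$ as $T\to\infty$.

Trivially $\Gamma^*\le m$. Hence (a) also determines the dependence on $m$: for fixed $n$, uniformly in $T\ge 1$ and $0<m\le1/2$,
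$$\log\bigl(1/\Gamma^*(T,m)\bigr)=\Theta\Bigl(\log(1/m)+T^{1/3}\log^{2/3}(1/m)\Bigr).$$

The positive results hold for all trees. The negative results use only random events that are independent of the decisions, as required in [Gutjahr, 2021].

## 4 Limits of Time-Consistent Policies

Fix a policy $\pi$ and a horizon $T$. We record which values $u$ of the policy can occur together with which attainable vectors $y$.

Call a prospect *$q$-regular* if each of its decisions has two actions and each of its random events has $q$ equally likely outcomes. Let $R^q_t$ be the set of pairs $(u(Q),y)$, where $Q$ is a $q$-regular $t$-prospect and $y\in[0,1]^n$ is attainable in $Q$. The nonempty compact subsets of $[0,1]^{2n}$ form a compact space in the Hausdorff metric. We can therefore fix a sequence $q\to\infty$ along which the closure of $R_t^q$ converges to a compact set $R_t$ for each $t=0,\dots,T-1$.

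**Lemma 1.** The sets $R_0\subseteq\dots\subseteq R_{T-1}$ are convex and contain $(c,c)$ for every $c\in[0,1]^n$. If $t\le T-2$ and $(u,y),(u',y')\in R_t$, then some $v$ on the segment $[u,u']$ satisfies $(v,y),(v,y')\in R_{t+1}$.

*Proof.* Given $q$-regular $t$-prospects $Q$ and $Q'$, consider the $(t+1)$-prospect whose $q$ outcomes all lead to the instance $(Q,Q')$. Its value lies on $[u(Q),u(Q')]$, and every vector attainable in $Q$ or $Q'$ is attainable in it. This proves the last statement for $R^q_t$, and by compactness for $R_t$. Taking the two pairs equal gives $R_t\subseteq R_{t+1}$.

The set $R_0=\{(u,y)\mid 0\le y\le u\le \mathbf 1\}$ is convex and contains all $(c,c)$. For $t\ge1$, the set $R_t^q$ consists of all averages of $q$ pairs belonging to $q$-regular $t$-stage instances. By Carathéodory's theorem, a point of its convex hull is a convex combination of $2n+1$ such pairs. Rounding the weights to multiples of $1/q$ changes each coordinate by at most $(2n+1)/q$. So the limit $R_t$ is convex. $\square$

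For weights $\theta\in\mathbb R^n_+$, define
$$h_t(\theta,y)=\min\{\theta\cdot u\mid (u,y)\in R_t\}.$$
This function is nondecreasing, positively homogeneous and superadditive in $\theta$, and nonincreasing in $t$. Moreover, $0\le h_t(\theta,y)\le\theta\cdot y$.

**Lemma 2.** For $0\le\alpha\le1$,
$$h_t(\theta,\alpha y)\le\alpha\,h_t(\theta,y).\tag{1}$$
For $t\le T-2$,
$$h_{t+1}(\theta,y)+h_{t+1}(\theta',y')\le\max\{h_t(\theta+\theta',y),\ h_t(\theta+\theta',y')\}.\tag{2}$$

*Proof.* Eq. (1) holds because $R_t$ is convex and contains $(0,0)$. For (2), let $u$ and $u'$ attain the two minima on the right, and take $v$ from Lemma 1. The left side is at most $(\theta+\theta')\cdot v$. Since $v\in[u,u']$, this is at most the right side. $\square$

The next result is the general negative statement. For any list of alternatives, there is a long instance in which all of them are almost attainable, while the policy gives nobody much more than she gets under one single alternative.

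**Proposition 1.** Let $c^1,\dots,c^r\in[0,1]^n$ and $0<\eta<1$. Put
$$\Lambda=\log(5n/\eta),\qquad a=\exp\bigl(-6r\Lambda^{3/2}/\sqrt T\bigr).$$
For every policy there are an index $j$ and a $T$-stage instance $P$ in which each of $ac^1,\dots,ac^r$ is attainable and
$$u(P)\le c^j+\eta\mathbf 1.$$

*Proof.* If $T<4\Lambda$, then $a<e^{-3\Lambda}<\eta$, and an instance with all leaves equal to $a\mathbf 1$ suffices. So let $T\ge4\Lambda$, and note that $\Lambda>2$. Set
$$K=\lceil\sqrt{T\Lambda}/4\rceil,\qquad L=\Lambda/2,\qquad d=L/K,\qquad a_1=\exp\Bigl(-\tfrac{16}{3}r\Lambda^{3/2}/\sqrt T\Bigr).$$
Then $\sqrt{T\Lambda}/4\le K\le\sqrt{T\Lambda}/2\le T/4$ and $a_1>a$.

*Step 1: Choice of $j$.* Let $A=\{k\mid h_{T-1}(\mathbf 1,c^k)>\eta/2\}$. If $A$ is empty, choose any $j$. Otherwise, for each $s\in\{0,\dots,T-1-K\}$ select a maximizer of $h_s(\mathbf 1,c^k)$ over $k\in A$. Let $j$ be an index selected most often, and call $s$ *good* if $j$ is selected for it. At least $(T-K)/r\ge 3T/(4r)$ values of $s$ are good.

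We claim that, for every $k$ and every probability vector $\theta$,
$$h_{T-1}(\theta,a_1c^k)\le\theta\cdot c^j+\eta/2.\tag{3}$$
For $k\notin A$, this follows from $\theta\le\mathbf 1$ and (1). In Steps 2 and 3, fix $k\in A$ and $\theta$.

*Step 2: Turning the weights from $\mathbf 1$ to $\theta$.* For $\ell=-1,\dots,K$, let
$$\theta_\ell=\sinh(\ell d)\,\theta+e^{-\ell d}\,\mathbf 1,\qquad g_t(\ell)=h_t(\theta_\ell,c^j).$$
We have $\theta_{-1}\ge\theta_0=\mathbf 1$, and $\theta_{\ell+1}\ge e^{-d}\theta_\ell$ for $\ell\ge0$. Furthermore,
$$\theta_{\ell-1}+\theta_{\ell+1}=2\cosh(d)\,\theta_\ell .\tag{4}$$
Since $j\in A$, all $g_t(\ell)$ are positive, and
$$(\eta/2)e^{-L}\le g_t(\ell)\le ne^{L}\qquad(0\le\ell\le K).\tag{5}$$
For $0\le t\le T-2$ and $0\le\ell\le K-1$, put
$$\gamma_t(\ell)=\frac{g_{t+1}(\ell-1)\,g_{t+1}(\ell+1)}{\cosh^2(d)\,g_t(\ell)^2}.$$
By (4), superadditivity and monotonicity in $t$, the two factors in the numerator sum to at most $2\cosh(d)g_t(\ell)$. Hence $\gamma_t(\ell)\le1$. The key implication is
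$$h_t(\theta_\ell,y)\le g_t(\ell)\quad\Longrightarrow\quad h_{t+1}\bigl(\theta_{\ell+1},\gamma_t(\ell)\,y\bigr)\le g_{t+1}(\ell+1).\tag{6}$$
Indeed, under its hypothesis, (2) and (4) give
$$h_{t+1}(\theta_{\ell+1},y)+g_{t+1}(\ell-1)\le2\cosh(d)\,g_t(\ell).$$
The product of the two summands is thus at most $\cosh^2(d)g_t(\ell)^2$. Therefore $h_{t+1}(\theta_{\ell+1},y)\le g_{t+1}(\ell+1)/\gamma_t(\ell)$, and (1) yields (6).

For a good $s$, the hypothesis of (6) holds with $t=s$, $\ell=0$ and $y=c^k$. Applying (6) $K$ times, we obtain
$$h_{s+K}(\theta_K,\alpha_sc^k)\le g_{s+K}(K)\le\theta_K\cdot c^j,\qquad\text{where }\ \alpha_s=\prod_{\ell=0}^{K-1}\gamma_{s+\ell}(\ell).\tag{7}$$

*Step 3: Some starting time loses little.* For fixed $t$, telescoping in $\ell$ gives
$$\sum_{\ell=0}^{K-1}\log\frac1{\gamma_t(\ell)}=2K\log\cosh d+\log\frac{g_{t+1}(0)}{g_{t+1}(-1)}+\log\frac{g_{t+1}(K-1)}{g_{t+1}(K)}+2\sum_{\ell=0}^{K-1}\log\frac{g_t(\ell)}{g_{t+1}(\ell)}.$$
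The first three terms on the right are at most $Kd^2$, $0$ and $d$, respectively. The last term telescopes in $t$, and (5) shows that $g_0(\ell)/g_{T-1}(\ell)\le e^{2\Lambda}$. Hence
$$\sum_{t,\ell}\log\frac1{\gamma_t(\ell)}\le\frac{T(L^2+L)}K+4K\Lambda\le\frac{T\Lambda^2}{2K}+4K\Lambda\le4\Lambda^{3/2}\sqrt T .$$
All terms of this sum are nonnegative, and the products $\alpha_s$ use disjoint sets of pairs $(t,\ell)$. So some good $s$ has $\alpha_s\ge a_1$. For this $s$, Eqs. (1) and (7), together with $\theta_K\ge\sinh(L)\theta$, give
$$\sinh(L)\,h_{T-1}(\theta,a_1c^k)\le\sinh(L)\,\theta\cdot c^j+ne^{-L}.$$
As $ne^{-L}/\sinh L=2n/(e^\Lambda-1)\le\eta/2$, this proves (3).

*Step 4: The instance.* For each $k$, the set $\{u\mid(u,a_1c^k)\in R_{T-1}\}$ is nonempty, compact and convex. By (3) and the minimax theorem, it contains a point that is at most $c^j+(\eta/2)\mathbf 1$. Since $a<a_1$, for a large $q$ in our sequence there are $q$-regular $(T-1)$-prospects $Q_1,\dots,Q_r$ such that $ac^k$ is attainable in $Q_k$ and $u(Q_k)\le c^j+\eta\mathbf 1$. The instance $P=(Q_1,\dots,Q_r)$ is as required, because $u(P)$ is a convex combination of the $u(Q_k)$. $\square$

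## 5 A Time-Consistent Policy of Matching Order

The policy has a scale parameter $\sigma>0$ and a drift parameter $\lambda\ge0$. Put
$$\varepsilon=\frac m{4n},\qquad\delta_k=\varepsilon^k\ \ (0\le k\le n),\qquad C_k=3^k\sigma\ \ (1\le k\le n),\qquad\eta=\varepsilon e^{-C_n}.$$
For $x\in[1,\infty)^n$ and nonempty groups $S\subseteq N$, define
$$G_S(x)=\Bigl(e^{-C_{|S|}}\prod_{j\in S}x_j\Bigr)^{1/|S|},\qquad W(x)=\min_S\bigl(\delta_{|S|}+G_S(x)\bigr).$$
A group that attains the minimum is called *active* at $x$. We use the REA policy for the functions
$$J_t(u)=W\bigl(e^{t\lambda}(\mathbf 1+u/\eta)\bigr).\tag{8}$$

Each $J_t$ is symmetric, concave and increasing, so $-J_t(\mathbf 1-f)$ is an equitable aggregation function on $[0,1]^n$. To evaluate $W$, only the $n$ groups consisting of the $k$ worst-off individuals, $k=1,\dots,n$, need to be inspected. The policy solves one concave maximization problem over a simplex at each decision node.

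An informal calculation explains the design. If an individual is badly served, her logarithmic benefit must rise by at least $\sigma$ on the way to a leaf that is good for her. A decision that raises it by $z$ lowers $\log W$ by roughly $z^2+\lambda$. Curvature thus penalizes a fast ascent, and drift penalizes a slow one. The total penalty is at least of order $\sigma\sqrt\lambda$, while the total drift $T\lambda$ must stay below $\sigma$. A constant penalty then calls for $\sigma$ of order $T^{1/3}$.

**Proposition 2.** Suppose that $\sigma$, $\lambda$ and some $\psi\in(0,1/2]$ satisfy
$$\lambda\le1,\qquad T\lambda\le\sigma,\qquad 4n^2\psi^2\le\frac\lambda8+\frac1{2T},\tag{9}$$
$$e^{-\sigma}\le\varepsilon^{n^2},\qquad e^{-\psi\sigma}\le\varepsilon^{2n},\qquad ne^{-\sigma}\le\frac1{2T}.\tag{10}$$
Then every REA policy $\pi$ for the functions (8) has $\Gamma(\pi,T,m)\ge\eta$.

*Proof.* Let $P$ have $T$ stages, and suppose that $u_i(P)\le\eta$. We show that every strategy $Z$ gives individual $i$ an expected benefit below $m$.

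Let $P_0=P,P_1,\dots,P_T$ be the random sequence of reduced instances under $Z$, where $P_T$ is a leaf. Put
$$X_s=e^{(T-s)\lambda}\bigl(\mathbf 1+u(P_s)/\eta\bigr),\qquad W_s=W(X_s).$$
The path is generated by $Z$, whereas $u$ remains the value of the policy. We write $\mathbb E_s$ for the expectation given the history up to time $s$.

*Step 1: $W_s$ is a supermartingale.* Fix a history up to a time $s<T$. The prospect chosen by $Z$ has value $\mathbb E_su(P_{s+1})$, and the policy could have mixed this prospect into its own lottery. Hence $X_s$ maximizes $W$ on the segment from $X_s$ to $e^\lambda\mathbb E_sX_{s+1}$.

Let $\rho_j=\mathbb E_sX_{s+1,j}/X_{s,j}$. The derivative of $W$ at $X_s$ along this segment is the minimum, over the active groups $S$, of
$$G_S(X_s)\Bigl(\frac{e^\lambda}{|S|}\sum_{j\in S}\rho_j-1\Bigr).$$
It is nonpositive, so some active group $S$ satisfies
$$\frac1{|S|}\sum_{j\in S}\rho_j\le e^{-\lambda}.\tag{11}$$
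Let $\hat\rho\le1$ be the geometric mean of $(\rho_j)_{j\in S}$. By concavity of $G_S$,
$$\mathbb E_sW_{s+1}\le\delta_{|S|}+\hat\rho\,G_S(X_s)\le W_s.\tag{12}$$

*Step 2: Regions in which $i$ belongs to every active group.* Let $D_0=e^{2\sigma}$. For $1\le k\le n-1$, let $B_k=e^{C_k+\sigma}$, $D_k=e^{C_k+2\sigma}$, and
$$\Omega_k=\{x\in[1,\infty)^n\mid 2\delta_{k+1}<W(x)<\delta_{k-1},\ x_i\le D_k\}.$$
Let $S$ be active at $x\in\Omega_k$, and let $p=|S|$. From $\delta_p<W(x)<\delta_{k-1}\le1$ we get $p\ge k$ and $G_S(x)<1$. If $i\notin S$, then
$$G_{S\cup\{i\}}(x)^{p+1}=G_S(x)^p\,x_i\,e^{-2C_p}\le e^{2\sigma-C_k}\le e^{-\sigma}\le\delta_{p+1}^{\,p+1}$$
by (10). This gives $W(x)\le2\delta_{p+1}\le2\delta_{k+1}$, a contradiction. Hence $i\in S$.

*Step 3: A potential function.* Let $\Phi_k(x)=W(x)^{1-\psi}(x_i+B_k)^\psi$. We claim that
$$X_s\in\Omega_k\quad\Longrightarrow\quad\mathbb E_s\Phi_k(X_{s+1})\le\Bigl(1+\frac1{2T}\Bigr)\Phi_k(X_s).\tag{13}$$
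Take $S$ from Step 1, and put $\kappa=G_S(X_s)/W_s$ and $\beta=X_{s,i}/(X_{s,i}+B_k)$. The weighted arithmetic-geometric mean inequality and (12) give
$$\frac{\mathbb E_s\Phi_k(X_{s+1})}{\Phi_k(X_s)}-1\le-(1-\psi)\kappa(1-\hat\rho)+\psi\beta(\rho_i-1).\tag{14}$$
If $\rho_i\le1$, we are done. Otherwise, Step 2 and (11) give $1<\rho_i\le n$, and there are two cases.

*Case (a): $|S|=k$.* All coordinates of $X_s$ are at least $1$, and $G_S(X_s)<1$. So $X_{s,i}\le e^{C_k}$ and $\beta\le e^{-\sigma}$. The right side of (14) is at most $ne^{-\sigma}\le1/(2T)$.

*Case (b): $|S|>k$.* Now $\delta_{|S|}\le\delta_{k+1}<W_s/2$, so $(1-\psi)\kappa\ge1/4$. Put $z=\sqrt{\rho_i}-1$. By (11), some $l\in S$ has $\rho_l<1$. Replacing both $\rho_i$ and $\rho_l$ by $\sqrt{\rho_i\rho_l}$ preserves the geometric mean and lowers the sum by $(\sqrt{\rho_i}-\sqrt{\rho_l})^2\ge z^2$. Therefore
$$\hat\rho\le e^{-\lambda}-z^2/n\le1-\lambda/2-z^2/n.$$
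Also $\rho_i-1\le2\sqrt n\,z$. By (9), the right side of (14) is at most
$$-\frac\lambda8-\frac{z^2}{4n}+2\psi\sqrt n\,z\le-\frac\lambda8+4n^2\psi^2\le\frac1{2T}.$$
This proves (13).

*Step 4: Phases.* Since $u_i(P)\le\eta$, we have $X_{0,i}\le2e^{T\lambda}\le D_0$. The group $\{i\}$ then shows that $W_0\le\delta_1+e^{-\sigma}\le2\delta_1$.

For $k=1,\dots,n$, let $\tau_k$ be the first time at which $W_s\le2\delta_k$, or $\infty$ if there is none. Thus $0=\tau_1\le\dots\le\tau_n$. Time $s$ is in *phase $k$* if $k$ is the largest index with $\tau_k\le s$. The step from a time $s$ in phase $k$ *fails* if

- (F1) $W_{s+1}\ge\delta_{k-1}$, or
- (F2) $k<n$ and $X_{s+1,i}>D_k$.

Suppose that $s$ is in phase $k$ and that no earlier step has failed. If $s=\tau_k$, then $W_s\le2\delta_k<\delta_{k-1}$ and $X_{s,i}\le D_{k-1}$. If $s>\tau_k$, the preceding step started in phase $k$ and did not fail. In both cases $W_s<\delta_{k-1}$, and $X_s\in\Omega_k$ if $k<n$.

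Condition on a history that enters phase $k$ without a failure. Stop the process after its first failure, on leaving the phase, or at time $T$, whichever comes first. By (12), optional stopping and Markov's inequality, it stops with a failure (F1) with probability at most $2\delta_k/\delta_{k-1}=2\varepsilon$.

Let $k<n$. At time $\tau_k$ we have $\Phi_k\le(2B_k)^\psi$, because $D_{k-1}\le B_k$. By (13), the expected value of $\Phi_k$ at the stopping time is at most $e^{1/2}(2B_k)^\psi\le4B_k^\psi$. Since always $W\ge\delta_n$, a failure (F2) implies $\Phi_k\ge\delta_nD_k^\psi$. By (10), its probability is at most
$$4\varepsilon^{-n}e^{-\psi\sigma}\le4\varepsilon^n\le\varepsilon .$$
Summing over the phases, the probability that any step fails is at most $3n\varepsilon$.

*Step 5: The leaf.* Suppose that no step fails. If time $T$ is in a phase $k<n$, then $X_{T,i}\le D_{n-1}\le e^{C_n}$. If it is in phase $n$, then $W_T<\delta_{n-1}$. In that case $N$ is active and $G_N(X_T)<1$, so again $X_{T,i}\le e^{C_n}$. The benefit of $i$ at the leaf is therefore at most $\eta e^{C_n}=\varepsilon$.

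After a failure, her benefit is at most $1$. Hence $Z$ gives her at most $(3n+1)\varepsilon<m$ in expectation. $\square$

## 6 Stage-Independent Aggregation Functions

The drift in (8) cannot be replaced by a better choice of one fixed function.

**Proposition 3.** Let an REA policy use the same continuous, increasing function $J$ in all stages. Let $T\ge2$, $L>0$ and
$$a<\exp\bigl(-4(L^2+L)/(T-1)\bigr).$$
Then there are a $T$-stage instance $P$ and an individual $i$ with $M_i(P)\ge a$ and $u_i(P)\le e^{-2L}$.

*Proof.* We give individuals $2,\dots,n$ identical benefits and regard $J$ as a function on $[0,1]^2$. Let $K=T-1$ and $d=2L/K$. The weights $\theta_\ell=(e^{\ell d-L},e^{L-\ell d})$, $\ell=-1,\dots,K$, satisfy (4).

For $\ell\in\{0,K\}$, let $v_\ell$ be the maximum of $J$ on the triangle $\{u\in[0,1]^2\mid\theta_\ell\cdot u\le e^{-L}\}$. After exchanging the two coordinates if necessary, $v_0\le v_K$. Define
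$$g(\ell)=\min\{\theta_\ell\cdot u\mid u\in[0,1]^2,\ J(u)\ge v_0\},$$
and let $b^\ell$ attain this minimum. Then $g(K)\le e^{-L}$. Moreover $g(0)=e^{-L}$: a point with $\theta_0\cdot u<e^{-L}$ can be raised in both coordinates within its triangle, so it has $J(u)<v_0$. Neighboring values of $g$ differ by a factor of at most $e^d$, so all are positive.

As in Section 4, put $\gamma(\ell)=g(\ell-1)g(\ell+1)/(\cosh^2(d)g(\ell)^2)\le1$. Telescoping gives
$$\prod_{\ell=0}^{K-1}\gamma(\ell)\ge e^{-Kd^2-2d}=\exp\bigl(-4(L^2+L)/K\bigr).$$
By (4) and the arithmetic-geometric mean inequality,
$$\theta_{\ell+1}\cdot b^\ell\le2\cosh(d)g(\ell)-g(\ell-1)\le g(\ell+1)/\gamma(\ell).\tag{15}$$

Fix $0<\zeta<1$. We construct $\ell$-prospects $Q_\ell$ with $\theta_\ell\cdot u(Q_\ell)<g(\ell)$, starting from $Q_0=(\zeta,0)$. Given $Q_\ell$, consider the choice between $Q_\ell$ and the sure vector $b^\ell$. Any lottery with positive weight on $Q_\ell$ has a value $u$ with $\theta_\ell\cdot u<g(\ell)$, and hence $J(u)<v_0\le J(b^\ell)$. So the policy chooses $b^\ell$. Let $Q_{\ell+1}$ lead to this choice with probability $\zeta\gamma(\ell)$ and to the zero vector otherwise. By (15), it has the required property.

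The instance $P$ with the single action $Q_K$ has $u_1(P)<e^{-L}g(K)\le e^{-2L}$. Declining every $b^\ell$ gives individual $1$ the expected benefit $\zeta^{K+1}\prod_\ell\gamma(\ell)$. This is at least $a$ if $\zeta$ is close to $1$. $\square$

*Proof of the Theorem.* (a) For the upper bound, let $\Lambda=(T\log^2(1/m)/144)^{1/3}$ and $\eta=5ne^{-\Lambda}$. We may assume that $\eta<1$. Apply Prop. 1 with $r=2$, $c^1=e_1$ and $c^2=e_2$, so that $a=m$. In the resulting instance, individual $3-j$ can attain $m$ and receives at most $\eta$.

For the lower bound, note that $\omega=12n^2\log(1/\varepsilon)$, and apply Prop. 2 with
$$\sigma=\max\{\omega,(\omega^2T)^{1/3}\},\qquad\lambda=\min\{1,\sigma/T\},\qquad\psi=\sqrt\lambda/(6n).$$
The conditions (9) and the first condition in (10) are immediate. Since $\sigma\sqrt\lambda\ge\omega$, we have $\psi\sigma\ge2n\log(1/\varepsilon)$. Finally, $T\le\sigma^3/\omega^2$ and $\sigma^3e^{-\sigma}\le2$ give $nTe^{-\sigma}\le2n/\omega^2\le1/2$.

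(b) For the upper bound and large $T$, apply Prop. 3 with $a=m$ and $L=c\sqrt T$, where $c>0$ and $4c^2<\log(1/m)$. For the lower bound, apply Prop. 2 with
$$\sigma=\omega\sqrt T,\qquad\lambda=0,\qquad\psi=1/(3n\sqrt T).$$
Here $4n^2\psi^2=4/(9T)$, $\psi\sigma=4n\log(1/\varepsilon)$ and again $T\le\sigma^3/\omega^2$, so (9) and (10) hold. As $\lambda=0$, the function (8) does not depend on $t$. $\square$

## 7 Consequences for the Global Ex-Ante Objective

We now compare policies with a committed decision maker, who may use any lottery over strategies. For the Rawlsian objective there is a threshold at $1-1/n$.

**Corollary 1.** Fix $n\ge 2$ and $0<m<1$. Consider the $T$-stage instances in which some lottery over strategies gives *every* individual an expected benefit of at least $m$. If $m<1-1/n$, the best lower bound on $\min_iu_i$ that a policy can ensure on these instances is $\exp(-\Theta(T^{1/3}))$. If $m>1-1/n$, the utilitarian policy ensures $nm-(n-1)>0$ for all $T$.

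*Proof.* Every individual has $M_i\ge m$, so the lower bound of the Theorem applies. For $m<1-1/n$ and large $T$, use Prop. 1 with $r=n$ and $c^k=\mathbf 1-e_k$. Choose $\eta$ so that $a(1-1/n)=m$, which gives $\eta=\exp(-\Theta(T^{1/3}))$. The uniform lottery over the $n$ attaining strategies gives everyone at least $m$, while the policy gives individual $j$ at most $\eta$.

The utilitarian policy maximizes $\sum_iu_i$, so this sum is at least $nm$. The last statement follows because each $u_i\le1$. $\square$

For a general objective we return to costs. Let $f^\tau=(1,\dots,1,\xi,0,\dots,0)$, with $\xi\in[0,1)$, be the most unequal cost vector in $[0,1]^n$ with mean $\tau$.

**Corollary 2.** Let $\mathcal I:\mathbb R^n\to\mathbb R$ be a continuous equitable aggregation function for which $\mathcal I(\tau\mathbf 1)$ is strictly increasing in $\tau$. Fix $0<\tau<1$. Consider all instances, of all horizons, in which some lottery over strategies has expected costs $f$ with $\mathcal I(f)\le\mathcal I(\tau\mathbf 1)$. Over these instances, every policy satisfies
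$$\sup_P\ \mathcal I\bigl(\mathbf 1-u(P)\bigr)\ \ge\ \mathcal I(f^\tau),$$
and the utilitarian policy attains equality.

*Proof.* Let $0<\tau'<\tau$ and $0<\eta<1$. Apply Prop. 1 to the $n$ cyclic shifts of $\mathbf 1-f^{\tau'}$, with $T$ so large that $a(1-\tau')\ge1-\tau$. The uniform lottery over the attaining strategies has expected costs at most $\tau\mathbf 1$. By symmetry and monotonicity, the policy's objective value is at least $\mathcal I(f^{\tau'}-\eta\mathbf 1)$. Now let $\eta\to0$ and $\tau'\to\tau$.

Conversely, equalizing a cost vector does not increase $\mathcal I$. So $\mathcal I(f)\le\mathcal I(\tau\mathbf 1)$ forces the mean of $f$ to be at most $\tau$. The utilitarian cost vector then also has mean at most $\tau$. By monotonicity and the transfer principle, its objective value is at most $\mathcal I(f^\tau)$. $\square$

## 8 Conclusions

For bounded benefits and fixed $n$ and $m$, the fair share that survives re-planning is $\exp(-\Theta(T^{1/3}))$. The recursive ex-ante scheme reaches this order once it may use lotteries and a stage-dependent equitable aggregation function. Without a bound on the horizon, the worst case in Corollary 2 is no better for any time-consistent policy than for the inequity-neutral one. A positive fair share for all horizons therefore requires commitment or some other dependence on the past.

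These are worst-case statements, and several questions remain open. (i) Our policy is tuned to $T$ and $m$, and we have not shown that one policy attains the optimal order for all of them at once. (ii) The constant in the exponent of our lower bound grows exponentially with $n$, and its true growth is unknown. (iii) Structured problems, such as multistage location-allocation, may admit much stronger guarantees.
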